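\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H_T^2}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Exp}{\mathsf{Exp}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\mass}{mass}

\title[Minimax complexity of adapted neural approximation]{The Minimax Complexity of Adapted Neural Approximation of Predictable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how many Brownian samples and ReLU parameters are needed to approximate, within $\eps$, a predictable process that is $S$-compressible and has Malliavin--Sobolev smoothness $s$. Both numbers have exact order $\eps^{-\kappa}$, where $\kappa=\frac2{2S-1}+\frac2s$. For the NeuralChaos architecture of Kratsios, Livieri and Schmocker, we lower the size exponent from $\frac2{2S-1}+\frac6s$ to $\kappa$, and the depth from polynomial to logarithmic in $1/\eps$. Because its heads share no neurons, this architecture pays an extra factor. The factor has exact order $\log(1/\eps)$ if stretched-exponential cancellation between heads is excluded, and it is always at least of order $\sqrt{\log(1/\eps)}$. We also show that the original chaoslet system is incomplete, being orthogonal to every centred martingale. We complete it and prove the upper bounds for the resulting larger class.
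\end{abstract}
\maketitle

\section{Introduction}
Trading strategies and stochastic controls are elements of the space $\HH(\R^d)$ of square-integrable predictable processes. A numerical model of such a process uses two resources: observations of the driving Brownian motion, and parameters for processing them. This paper finds the worst-case cost in both, for processes whose chaos expansions are sparse and smooth.

\subsection{The current state of the art}
The closest work is that of Kratsios, Livieri and Schmocker \cite{KLS}. They introduce the NeuralChaos architecture and a notion of compressibility in a Haar--Hermite system of \emph{chaoslets}, derived from \cite{AEKY}. For an $S$-compressible process of Malliavin--Sobolev order $s$, their Theorem~4.1 gives an error
\[
\lesssim N^{-(S-1/2)}+(1+P)^{-s/2}+\eta
\]
using $N$ networks, each of which emulates a Hermite monomial of degree at most $P$. Their worst-case bounds for one such network are at least of order $P^3$ in size and $P^2$ in depth.\footnote{In \cite[Proposition B.4]{KLS} the size and depth bounds contain the terms $Q^2\log A$ and $Q\log A$. Here $Q$ is the number of inputs and $A\ge B^m/\sqrt{m!}$, where $m$ is the largest univariate degree and $B$ is the truncation radius. Small error forces $B\ge\sqrt m$, by \eqref{eq:PZ} below. Take $Q\asymp m\asymp P$.} At accuracy $\eps$, the resulting size bound is therefore no better than $\eps^{-2/(2S-1)-6/s}$.

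ReLU emulation of Hermite polynomials in Gaussian $L^2$ was studied by Schwab and Zech \cite{SZ} and, with control of the weights, by Marcati, Mari\'c, Schwab and Zech \cite{MMSZ}. Their size bounds are at least quadratic in the degree, already in one variable. Eigel and Miranda \cite{EM} combine networks with Haar chaos expansions to approximate solutions of SDEs.

\subsection{Limitations of the existing theory}
Minimax optimality is a stated aim of \cite{KLS}, but no lower bound on the number of samples or parameters is proved there. The best $N$-term rate does not supply one, since the cost of a term grows with its degree and different terms may share work. Moreover, the chaoslets of \cite{KLS} do not span $\HH$, so the quantitative theorem of that paper does not cover Brownian motion itself (Remark~\ref{rem:incomplete}).

\subsection{Our results}
We first extend the chaoslets to an orthonormal basis (Proposition~\ref{prop:basis}). In this basis, Theorem~\ref{thm:upper} attains the error of \cite{KLS} with the same architecture, using size $O(NP\log(NP/\eta))$ and logarithmic depth. Theorem~\ref{thm:minimax} shows that the resulting exponent $\kappa$ is optimal, and it gives the exact orders stated in the abstract.

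Two arguments account for the logarithm. It is needed in NeuralChaos because a ReLU network of any depth with at most $cP\log P$ neurons is almost orthogonal to a product of $P$ Gaussians. It can be removed in a single causal network because high-degree monomials in different variables carry their $L^2$ mass on almost disjoint events. A cheap test can thus decide which monomial is given access to a shared accurate subnetwork.

Several tools are borrowed. Factoring orthogonal polynomials over their roots is used in \cite{ABDM}, multiplication through logarithms in \cite{BB}, and step units for digit extraction in \cite{LS}. Our logarithm and exponential are the classical shift-and-add algorithms \cite{Mu}. The near/far splitting of a logarithmic potential comes from the fast multipole method \cite{GR}. Shared evaluation is in the spirit of mass production for circuits \cite{Uh} and of the hashing step in \cite{DSV}. The lower bound combines the usual counting of affine regions (see \cite{Ya}) with pulling subdivisions of polytopes \cite{DRS}.

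\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $W$ be a $D$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. The norm of $\HH(\R^d)$ is $\|X\|=(\E\int_0^T|X_t|^2\ud t)^{1/2}$. We write $\gamma$ for standard Gaussian measure in any dimension, and $h_n=\mathrm{He}_n/\sqrt{n!}$ for the orthonormal Hermite polynomials. A \emph{Hermite monomial} is a finite product $\prod_ih_{\alpha_i}(z_i)$ in distinct variables, and its degree is $\sum_i\alpha_i$. The letters $c,C$ denote positive universal constants. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $S,s,d$.

A multilayer perceptron (MLP) has ReLU activations and no skip connections. Its size is its number of non-zero weights and biases. As in \cite{KLS}, the magnitudes of the weights are unrestricted.

\subsection{A complete system of chaoslets}
A dyadic interval is a set $I=[qT2^{-p},(q+1)T2^{-p})\subseteq[0,T)$. Its left and right halves are $I_-$ and $I_+$. Put
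\[
\phi_I=|I|^{-1/2}\one_I,\qquad \psi_I=|I|^{-1/2}(\one_{I_+}-\one_{I_-}),\qquad Z^r(e)=\int_0^Te\ud W^r .
\]
For $0\le t<T$, let $\mathcal E_t$ consist of all $\psi_J$ with $J\subseteq[0,t)$, together with the $\phi_J$ for which $J$ is a maximal dyadic subinterval of $[0,t)$. This is an orthonormal basis of $L^2(0,t)$. Hence
\[
\mathcal Z_t=\{Z^r(e):e\in\mathcal E_t,\ 1\le r\le D\}
\]
is a family of independent standard Gaussians, and the set $\mathcal M_t$ of Hermite monomials in $\mathcal Z_t$ is an orthonormal basis of $L^2(\mathcal F_t)$ \cite[Section 1.1]{Nu}. Each coordinate in $\mathcal Z_t$ is a linear combination of at most three Brownian samples taken no later than $t$.

\begin{proposition}[Completed chaoslets]\label{prop:basis}
If $t\in I$, then $\mathcal Z_{\inf I}\subseteq\mathcal Z_t$. The following processes, with $I$ ranging over the dyadic intervals, form an orthonormal basis $\mathfrak C$ of $\HH(\R)$:
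\[
T^{-1/2};\qquad \psi_IH\quad(H\in\mathcal M_{\inf I});\qquad
\phi_{I_+}H\quad(H\in\mathcal M_{\inf I_+}\setminus\mathcal M_{\inf I}).
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:basis}.\end{proof}

Thus every element of $\mathfrak C$ has the form $g(t)H$, where $g$ is a normalized step function on a dyadic interval $I$ and $H\in\mathcal M_{\inf I}$. Its degree is that of $H$.

\begin{remark}\label{rem:incomplete}
The family in \cite[(7)]{KLS} consists of the constant and of those $\psi_IH$ in which $H$ involves only coordinates $Z^r(\psi_J)$. It is stated there to be a basis. However, a centred square-integrable martingale $X$ is orthogonal to the constant, and
\[
\langle X,\psi_IH\rangle=\E[X_{\inf I}H]\int\psi_I\ud t=0 .
\]
In the completed basis, $W^1=\sum_I\frac{|I|}2\phi_{I_+}Z^1(\phi_{I_-})$, so Brownian motion is $1$-compressible in the sense defined next.
\end{remark}

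\subsection{Compressible and smooth processes}
Fix $S>\frac12$ and $s>0$. Expand $X=\sum_{\mathfrak m\in\mathfrak C}\beta_{\mathfrak m}\mathfrak m$ with $\beta_{\mathfrak m}\in\R^d$, and let $(\beta_r^*)$ be the non-increasing rearrangement of $(|\beta_{\mathfrak m}|)$. Define
\[
\mathcal K=\Big\{X:\ \beta_r^*\le r^{-S}\text{ for all }r\ge1,\quad
\sum_{\mathfrak m}(1+\deg\mathfrak m)^s|\beta_{\mathfrak m}|^2\le1\Big\}.
\]
The first condition is $S$-compressibility with constant one. The second defines the unit ball of the Malliavin--Sobolev space $\mathbb D_T^{s,2:d}$. Every process satisfying the hypotheses of \cite[Theorem 4.1]{KLS} is a scalar multiple of an element of $\mathcal K$.

\section{The architectures}
Fix a continuous $\sigma:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. A \emph{NeuralChaos model} \cite[Section 3]{KLS} on a grid $0=t_0<\dots<t_M=T$ is a process $\widehat X_t=\sum_{m=1}^M\widehat g_m(t)Y_m$ with
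\[
\widehat g_m(t)=f_m(t)\,\sigma\Big(\frac{t-t_{m-1}}\lambda\Big),\qquad
Y_m=\varphi_m\Big(\Big(\sum_{j\le m}A^{(k)}_{mj}W_{t_{j-1}}\Big)_{k=1}^K\Big).
\]
Here $\lambda>0$, the lifting matrices $A^{(k)}$ are lower triangular, and the time networks $f_m:\R\to\R$ and heads $\varphi_m:\R^{KD}\to\R^d$ are MLPs. The size of the model is the total number of non-zero parameters in the $A^{(k)}$, $f_m$ and $\varphi_m$. To measure cancellation between heads we use
\[
\mass(\widehat X)=\sum_m\|\widehat g_m\|_{L^2(0,T)}\|Y_m\|_{L^2(\Omega)} .
\]

Causality can also be enforced before the network is applied. A \emph{masked MLP} is a process
\[
\widehat X_t=\Phi\big(t,\one_{\{t_1<t\}}W_{t_1},\dots,\one_{\{t_M<t\}}W_{t_M}\big)
\]
with a single MLP $\Phi$, whose size is the size of the model. Both kinds of model are adapted, left-continuous and square-integrable for all values of the parameters. They therefore belong to $\HH(\R^d)$.

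\section{Main results}
\subsection{Approximation}
\begin{theorem}[Approximation at nearly linear cost in the degree]\label{thm:upper}
NeuralChaos models are dense in $\HH(\R^d)$. For $X\in\mathcal K$, integers $N,P\ge1$ and $0<\eta\le\frac12$, there is a NeuralChaos model with
\[
\|X-\widehat X\|\le(2S-1)^{-1/2}N^{-(S-1/2)}+(1+P)^{-s/2}+\eta .
\]
Its grid size and total hidden width are at most $CNP$, its depth is at most $C\log(NP/\eta)$, its mass is at most $2\sqrt N$, and
\[
\size(\widehat X)\le CN\big(d+P\log(NP/\eta)\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Minimax complexity}
Each of the following numbers is the least budget with which every $X\in\mathcal K$ can be approximated within $\eps$. The deterministic sampling times, the architecture and the parameters may all depend on $X$.
\begin{itemize}
\item $\mathsf{Samp}(\eps)$ counts the samples in a process $F(t,W_{t_1},\dots,W_{t_M})$, where $F$ is any Borel function.
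\item $\mathsf{Mask}(\eps)$ counts the size of a masked MLP.
\item $\mathsf{NC}(\eps)$ counts the size of a NeuralChaos model.
\item $\mathsf{NC}_{\rm st}(\eps)$ counts the size of a \emph{stable} NeuralChaos model, meaning one with mass at most $\exp(\eps^{-1/(6s)})$. For small $\eps$ this allows any mass polynomial in $1/\eps$.
\end{itemize}

\begin{theorem}[Minimax complexity]\label{thm:minimax}
Let $\kappa=\frac2{2S-1}+\frac2s$. For all sufficiently small $\eps>0$:
\begin{enumerate}
\item[(i)] $\mathsf{Samp}(\eps)\asymp\eps^{-\kappa}$;
\item[(ii)] $\mathsf{Mask}(\eps)\asymp\eps^{-\kappa}$;
\item[(iii)] $\mathsf{NC}_{\rm st}(\eps)\asymp\eps^{-\kappa}\log(1/\eps)$;
\item[(iv)] $\eps^{-\kappa}\sqrt{\log(1/\eps)}\lesssim\mathsf{NC}(\eps)\lesssim\eps^{-\kappa}\log(1/\eps)$.
\end{enumerate}
The lower bounds are attained on finite sums of the original chaoslets. Hence (i)--(iv) also hold for the part of $\mathcal K$ considered in \cite{KLS}.
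\end{theorem}
\begin{proof}See Appendix~\ref{app:share} for the upper bounds and Appendix~\ref{app:lower} for the lower bounds.\end{proof}

The exponent $\kappa$ cannot be lowered even if the constants may depend on $X$, as they do in \cite{KLS}; see Remark~\ref{rem:single}. Parts (iii) and (iv) rest on the following sharp estimate for one head.

\begin{proposition}[The cost of a Hermite head]\label{prop:head}\leavevmode
\begin{enumerate}
\item[(a)] Let $P\ge1$ and $0<\rho\le\frac12$. Every Hermite monomial of degree at most $P$ is within $\rho$, in $L^2(\gamma)$, of an MLP of width at most $CP$, depth at most $C\log(P/\rho)$ and size at most $CP\log(P/\rho)$.
\item[(b)] There is $c_0>0$ such that, for all large $P$, every feedforward ReLU network $Y:\R^P\to\R$ with at most $c_0P\log P$ hidden neurons satisfies
\[
\Big|\int Y(z)\,z_1\cdots z_P\ud\gamma\Big|\le e^{-P^{1/10}}\|Y\|_{L^2(\gamma)} .
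\]
The depth and weights of $Y$ are arbitrary, and skip connections are allowed.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}, respectively.\end{proof}

\section{Conclusion}
Compressibility limits the number of relevant chaoslets to order $\eps^{-2/(2S-1)}$, and Malliavin smoothness limits their degree to order $\eps^{-2/s}$. The product of these two numbers is the minimax cost, both in samples and in parameters. One gap remains: for NeuralChaos models of unrestricted mass, our bounds differ by a factor $\sqrt{\log(1/\eps)}$. The results concern expressivity, and give no guarantee on training or on the magnitude of the weights.

\appendix
\section{Proof of Proposition~\ref{prop:basis}}\label{app:basis}
The maximal dyadic subintervals of $[0,t)$ are exactly the halves $J_-$ for which $t\in J_+$. Suppose that $t\in I$ and $\inf I\in J_+$. The dyadic intervals $I$ and $J_+$ intersect, so they are nested. If $J_+\subsetneq I$, then $J\subseteq I$ and $\inf I<\inf J_+$, which is impossible. So $t\in I\subseteq J_+$. This gives $\mathcal E_{\inf I}\subseteq\mathcal E_t$ and the first assertion.

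Write $L_I=L^2(\mathcal F_{\inf I})$ and $V_p=\bigoplus_{|I|=T2^{-p}}\phi_IL_I$. The space $V_0$ consists of the constants. The union of the $V_p$ is the space of dyadic simple processes, which is dense in $\HH(\R)$. Since $L_{I_-}=L_I\subseteq L_{I_+}$,
\[
\phi_{I_-}L_{I_-}\oplus\phi_{I_+}L_{I_+}
=\phi_IL_I\oplus\psi_IL_I\oplus\phi_{I_+}(L_{I_+}\ominus L_I).
\]
By the first assertion, $\mathcal M_{\inf I_+}\setminus\mathcal M_{\inf I}$ is an orthonormal basis of $L_{I_+}\ominus L_I$. The listed processes with $|I|=T2^{-p}$ are therefore an orthonormal basis of $V_{p+1}\ominus V_p$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Step 1 -- Logarithms and exponentials}
A \emph{threshold MLP} may use the activation $\one_{\{u>0\}}$ as well as ReLU. Comparisons and binary Boolean operations then have constant size. So does the gate
\[
\mathsf G(b,u)=\max\{-Lb,\min\{u,Lb\}\},\qquad b\in\{0,1\}.
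\]
The gate is bounded, vanishes when $b=0$, and returns $u$ when $b=1$ and $|u|\le L$. In each use we take $L$ larger than all the values that have to pass through. Carrying one real number through one layer has constant cost.

\begin{lemma}[Removing thresholds]\label{lem:threshold}
Let $\Psi$ be a threshold MLP with bounded output, and let $\mu$ be a finite Borel measure on its input space. Then $\Psi$ is an $L^2(\mu)$-limit of MLPs whose size, width and depth are at most $C$ times those of $\Psi$.
\end{lemma}
\begin{proof}
Replace $\one_{\{u>0\}}$ by $\operatorname{ReLU}(ku)-\operatorname{ReLU}(ku-1)$. The two agree if $u\le0$ or $u\ge1/k$. By induction over the layers, at each fixed input the new network agrees with $\Psi$ for all large $k$. Clip its output to a cube containing the range of $\Psi$, and apply dominated convergence.
\end{proof}

\begin{lemma}[Shift-and-add]\label{lem:log}
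For $\Lambda\ge1$ and $0<\tau\le\frac12$ there are threshold MLPs $\Log$ and $\Exp$, of width at most $C$ and of size and depth at most $C\log(\Lambda/\tau)$, such that
\[
|\Log(u)-\log u|\le\tau\quad(e^{-\Lambda}\le u\le e^\Lambda),\qquad
|\log\Exp(x)-x|\le\tau\quad(|x|\le\Lambda).
\]
\end{lemma}
\begin{proof}
Put $\lambda_k=2^{1-k}\Lambda$. For $\Log$, start from $(v,y)=(e^\Lambda u,-\Lambda)$. At step $k\ge1$, if $v>e^{\lambda_k}$, replace $(v,y)$ by $(ve^{-\lambda_k},y+\lambda_k)$. After this step $ve^y=u$ and $0\le\log v\le\lambda_k$. The output is $y$.

For $\Exp$, start from $(v,y)=(e^{-\Lambda},x+\Lambda)$. At step $k$, if $y>\lambda_k$, replace $(v,y)$ by $(ve^{\lambda_k},y-\lambda_k)$. Then $ve^y=e^x$ and $0\le y\le\lambda_k$. The output is $v$.

In both cases a step uses one comparison and one gate, and we stop when $\lambda_k\le\tau$.
\end{proof}

\subsection{Step 2 -- Hermite monomials}
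Let $\mu_n$ be the probability measure $h_n^2\gamma$ on $\R$. It is symmetric, and the inequality $|h_n(x)|\le e^{x^2/4}$ of \cite{In} bounds its Lebesgue density by $(2\pi)^{-1/2}$. The recurrence $xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$ gives
\[
\int x^2\ud\mu_n=2n+1,\qquad \int x^4\ud\mu_n=6n^2+6n+3\le3(2n+1)^2 .
\]
By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\mu_n(|x|>\sqrt n)\ge1/12 .
\end{equation}
The roots of $h_n$ are the eigenvalues of the Jacobi matrix of the recurrence. They are thus real, simple and contained in $[-2\sqrt n,2\sqrt n]$.

\begin{proof}[Proof of Proposition~\ref{prop:head}(a)]
Factor the monomial as $H=c_H\prod_ju_j$, where $c_H>0$ and the at most $P$ \emph{linear factors} $u_j$ have the form $z_i-r$, with $r$ a root of $h_{\alpha_i}$. Set
\begin{equation}\label{eq:param}
B=8P/\rho^2,\qquad\Lambda=1+P\log B,\qquad\tau=\rho/(40P),
\end{equation}
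and let $\mathcal W_H=\{B^{-1}\le|u_j|\le B\text{ for all }j\}$. Under $H^2\gamma$ the coordinates are independent with laws $\mu_{\alpha_i}$, so each $u_j$ has second moment at most $7P$. The density bound and Markov's inequality yield
\begin{equation}\label{eq:window}
\int_{\mathcal W_H^c}H^2\ud\gamma\le\frac PB+\frac{7P^2}{B^2}\le\frac{\rho^2}4 .
\end{equation}

The flag $\varsigma_H=\operatorname{sign}(H)\one_{\mathcal W_H}$ is computed by a threshold MLP of constant depth and size $CP$. Indeed, membership of $\mathcal W_H$ takes $2P$ comparisons, and if one neuron holds the number $q$ of negative factors, then the parity of $q$ is $\sum_{i=1}^P(-1)^{i-1}\one_{\{q\ge i\}}$. Using two gates to multiply by the flag, form the bounded threshold MLP
\[
\Psi=c_H\,\varsigma_H\,\Exp\Big(\sum_j\Log|u_j|\Big).
\]
On $\mathcal W_H$ we have $\Psi=He^\xi$ with $|\xi|\le(P+1)\tau\le\rho/4$, and hence $|\Psi-H|\le\rho|H|/2$. Elsewhere $\Psi=0$. By \eqref{eq:window}, $\|\Psi-H\|_{L^2(\gamma)}^2\le\rho^2/2$. Lemmas~\ref{lem:log} and~\ref{lem:threshold} complete the proof.
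\end{proof}

\subsection{Step 3 -- Assembly}
Let $X\in\mathcal K$. Discard the chaoslets of degree greater than $P$, and keep the $N$ largest remaining terms. The result $X'=\sum_{\nu=1}^N\beta_\nu g_\nu H_\nu$ satisfies, by Parseval's identity,
\begin{equation}\label{eq:trunc}
\|X-X'\|^2\le(1+P)^{-s}+\frac{N^{1-2S}}{2S-1},\qquad\sum_\nu|\beta_\nu|\le\sqrt N .
\end{equation}
Let $I_\nu$ be the dyadic interval carrying $g_\nu$, and put $\rho=\eta/(2\sqrt N)$. For small $\lambda>0$, choose distinct times $t^\nu\in(\inf I_\nu,\inf I_\nu+\lambda)$. The grid consists of $0$, $T$, these $N$ times, and the at most $3NP$ sampling times used by the $H_\nu$.

In the row belonging to $t^\nu$, use one lifting channel for each coordinate of $H_\nu$. This takes at most $3P$ non-zero entries, and it respects triangularity because $H_\nu\in\mathcal M_{\inf I_\nu}$. Let the head be $\beta_\nu$ times the MLP of Proposition~\ref{prop:head}(a). Let the time network be the function obtained from $g_\nu$ by replacing each of its at most three jumps with a linear ramp of length $\lambda$; it has constant size. All other rows are zero.

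As $\lambda\to0$, the masked time factor of row $\nu$ tends to $g_\nu$ in $L^2(0,T)$. For small $\lambda$, that row is therefore within $2\rho|\beta_\nu|$ of $\beta_\nu g_\nu H_\nu$. Summation gives $\|X'-\widehat X\|\le\eta$ and $\mass(\widehat X)\le2\sqrt N$. Adding the costs of the $N$ rows gives the remaining bounds. The same construction approximates any finite sum of elements of $\mathfrak C$ arbitrarily well, so density follows from Proposition~\ref{prop:basis}. \qed

\section{Proof of the upper bounds in Theorem~\ref{thm:minimax}}\label{app:share}
Choose $N\asymp\eps^{-2/(2S-1)}$ and $P\asymp\eps^{-2/s}$ so that the first two error terms in Theorem~\ref{thm:upper} add up to at most $\eps/2$. That theorem, with $\eta=\eps/2$, gives the upper bounds in (i), (iii) and (iv).

For (ii), we approximate the process $X'$ of \eqref{eq:trunc} within $\eps/2$ by a masked MLP of size $O(NP)$. Its grid consists of the sampling times of the $H_\nu$. For $t$ in the interior of $I_\nu$, none of the samples used by $H_\nu$ is masked. Put $\rho=\eps/(4\sqrt N)$, define $B,\Lambda,\tau$ by \eqref{eq:param}, and set
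\[
R=\lfloor\min\{N,P\}^{1/7}\rfloor .
\]
A \emph{block} is a threshold MLP whose size and depth are bounded by a fixed power of $\log(1/\eps)$. Both $\Log$ and $\Exp$ are blocks. Since $R$ grows like a positive power of $1/\eps$, any $O(NP/R)$ parallel blocks, padded to a common depth, have total size $o(NP)$.

For each $\nu$ we want to compute $\log|H_\nu/c_{H_\nu}|$. This is the sum, over the non-constant factors $h_n(Z)$ of $H_\nu$, of
\[
\ell_n(Z)=\sum_{h_n(r)=0}\log|Z-r| .
\]
Accuracy is required only on $\mathcal W_{H_\nu}$. Call the factor $h_n(Z)$ \emph{high} if $n>R^2$. A factor that is not high is \emph{common} if $Z$ occurs in $H_{\nu'}$ for more than $R^5$ indices $\nu'$, and \emph{private} otherwise.

\subsection{Step 1 -- High factors}
Split the roots of $h_n$ into $\lceil n/R\rceil$ groups of at most $R$ consecutive roots. The convex hulls $J_G$ of the groups $G$ are disjoint.

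For each $G$ there is a block that vanishes on $J_G$ and is within $\tau$ of $\sum_{r\in G}\log|x-r|$ when $B^{-1}\le\operatorname{dist}(x,J_G)\le B$. To construct it, split this set into $O(\log B)$ intervals on which the distance varies by a factor of at most two. If such an interval has midpoint $x_0$ and half-length $h$, then $h\le|x_0-r|/3$ for all $r\in G$. In the variable $(x-x_0)/h\in[-1,1]$, the Taylor coefficient of order $j\ge1$ of the sum is thus at most $R3^{-j}$ in absolute value. Truncate the series at degree $O(\log(R/\tau))$. Products of two bounded numbers are computed within $\delta$ by MLPs of size $O(\log(1/\delta))$ \cite[Proposition 3]{Ya}, so repeated multiplication evaluates the truncation with a block. Gate each result by the indicator of its interval, and add.

It remains to treat the group, if any, whose hull contains $x$. Write $r_{G,j}$ for the $j$th root in $G$, and form
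\[
v_j=1+\sum_{G:\,|G|\ge j}\mathsf G\big(\one_{J_G}(x),|x-r_{G,j}|-1\big),\qquad1\le j\le R .
\]
This takes constant depth and size $O(n)$. The missing contribution to $\ell_n(x)$ is $\sum_j\log v_j$, for which we use $R$ copies of $\Log$. One high factor therefore uses $R+\lceil n/R\rceil\le3n/R$ blocks, and all of them together use at most $3NP/R$.

\subsection{Step 2 -- Factors that are computed directly}
At most $NP/R^5$ coordinates occur in common factors. For each of them, compute $\ell_n(Z)$ for all $n\le R^2$, with one copy of $\Log$ per root. This uses at most $NP/R$ blocks.

If $H_\nu$ has fewer than $R$ private factors, treat those factors root by root as well. Over all such $\nu$ this uses at most $NR^3\le NP/R$ blocks. The remaining indices $\nu$ are called \emph{pooled}.

\subsection{Step 3 -- Sharing}
There are $c_1>0$ and thresholds $\theta_n$ such that
\[
\mu_n(|x|>\theta_n)\ge\gamma(|x|>\theta_n)+c_1\qquad(n\ge1).
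\]
For large $n$, take $\theta_n=\sqrt n$ and use \eqref{eq:PZ}. For each of the finitely many other $n$, some threshold gives a positive gap because $\mu_n$ has a larger second moment than $\gamma$.

For each pooled $\nu$, select $R$ of its private factors as \emph{probes}. Join two distinct pooled indices if a probe coordinate of either one occurs in the monomial of the other. The probes of an index create at most $R^6$ edges, so every subgraph has a vertex of degree at most $2R^6$. The graph therefore has a proper colouring with $2R^6+1$ colours.

A pooled index $\nu$ is \emph{active} at time $t$ if $t\in I_\nu$ and
\[
\sum_{\text{probes }h_n(Z)\text{ of }\nu}\big(\one_{\{|Z|>\theta_n\}}-\gamma(|x|>\theta_n)\big)>c_1R/2 .
\]
Set $b_\nu=1$ if $\nu$ is the only active index of its colour, and $b_\nu=0$ otherwise. For an index that is not pooled, set $b_\nu=\one_{I_\nu}(t)$. With one counting neuron per colour, all these bits are computed in constant depth and size $O(NP)$.

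Give each colour $P$ copies of $\Log$. For pooled $\nu$, list the linear factors of its private factors as $u_{\nu,1},\dots,u_{\nu,P}$, padding with ones. The $j$th copy receives $\sum_\nu\mathsf G(b_\nu,|u_{\nu,j}|)$, where the sum runs over the indices of that colour. This routing has constant depth and size $O(NP)$, and the number of blocks is $(2R^6+1)P\le3NP/R$.

We claim that, for small $\eps$ and non-dyadic $t\in I_\nu$,
\begin{equation}\label{eq:served}
\E\big[H_\nu^2\one_{\{b_\nu=0\}}\big]\le Ne^{-c_1^2R/2}\le\rho^2/4 .
\end{equation}
Only pooled $\nu$ need be considered. By Proposition~\ref{prop:basis}, all monomials $H_{\nu'}$ with $t\in I_{\nu'}$ are built from the one independent family $\mathcal Z_t$. Under the probability measure $H_\nu^2\ud\mathbb P$ this family remains independent. The probes of $\nu$ have laws $\mu_n$, while the probes of any other such $\nu'$ of the same colour remain standard Gaussian. By Hoeffding's inequality, $\nu$ is inactive with probability at most $e^{-c_1^2R/2}$, and each such $\nu'$ is active with at most that probability. A union bound proves \eqref{eq:served}.

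\subsection{Step 4 -- Assembly}
Let $y_\nu$ be the sum of the results of Steps 1 and 2 for the factors of $H_\nu$, plus the total output of its colour if $\nu$ is pooled. We first sum the blocks of each common factor and of each colour once. Each $y_\nu$ then reads $O(P)$ values. At most $5P$ blocks contribute to $y_\nu$, so
\[
\big|y_\nu-\log|H_\nu/c_{H_\nu}|\big|\le5P\tau=\rho/8\qquad\text{on }\mathcal W_{H_\nu}\cap\{b_\nu=1\}.
\]
The output of the network is $\sum_\nu\beta_\nu\Psi_\nu$, where
\[
\Psi_\nu=g_\nu(t)\,b_\nu\,\varsigma_{H_\nu}\,c_{H_\nu}\Exp(y_\nu).
\]
The multiplier $g_\nu b_\nu\varsigma_{H_\nu}$ takes only the values $0$ and $\pm|I_\nu|^{-1/2}$, so it is applied with two gates. The $N$ multipliers are computed in constant depth and size $O(NP)$. Carrying them to the last layer and computing the $N$ exponentials costs $N$ times a power of $\log(1/\eps)$, which is $o(NP)$. The whole network is thus a bounded threshold MLP of size $O(NP)$.

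On $\mathcal W_{H_\nu}\cap\{b_\nu=1\}$, the term $\Psi_\nu$ approximates $g_\nu H_\nu$ with relative error at most $\rho/2$. Elsewhere it vanishes. By \eqref{eq:window} and \eqref{eq:served}, $\|\Psi_\nu-g_\nu H_\nu\|\le\rho$, so the output is within $\sqrt N\rho=\eps/4$ of $X'$. Finally, apply Lemma~\ref{lem:threshold} with the law of the masked input under $\mathrm dt\otimes\mathbb P$. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:minimax}}\label{app:lower}
\subsection{Step 1 -- A correlation bound on a cube}
\begin{lemma}\label{lem:cube}
Let $Q=[1,\frac{17}{16}]^n$ and $\Pi(x)=x_1\cdots x_n$. For all large $n$, every feedforward ReLU network $Y$ with $U\le(n\log n)/100$ hidden neurons satisfies
\[
\int_Q|Y|\,\Pi\ud\gamma\le e^{-n^{1/9}}\|Y\|_{L^2(Q,\gamma)}\|\Pi\|_{L^2(Q,\gamma)} .
\]
\end{lemma}
\begin{proof}
Put $k=\lfloor n^{1/4}\rfloor$, $\delta=n^{-1/32}$ and $f=\log\Pi$. On $Q$, the eigenvalues of $\nabla^2f$ lie in $[-1,-\frac12]$. We decompose $Q$ into $k$-dimensional simplices on which $Y$ is affine and $\Pi$ is close to an exponential.

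\emph{Decomposition.} Process the neurons in their order of evaluation. Each one cuts each existing cell by at most one hyperplane. Hence $Q$ is divided into at most $2^U$ convex polytopes on which $Y$ is affine. These polytopes, and all their faces, have at most $m=U+2n$ facets.

For a face $F$, let $q(F)$ maximize $f$ on $F$. Then $F$ is the union of the pyramids with apex $q(F)$ over those facets of $F$ that do not contain $q(F)$, and these pyramids have disjoint relative interiors. Apply this to each cell, then to each base, and so on, $k$ times in all. Up to null sets, this partitions $Q$ into at most $2^Um^k$ pieces $\operatorname{conv}(q_1,\dots,q_k,F)$, where $\dim F=n-k$ and
\begin{equation}\label{eq:apex}
f(q_j)\ge f(y)\qquad(y\in F,\ 1\le j\le k).
\end{equation}
Parametrize a piece by
\[
x=y+\frac1n\sum_{j=1}^ku_j(q_j-y),\qquad y\in F,\quad u\in\Delta=\{u\in[0,\infty)^k:|u|_1<n\}.
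\]
Lebesgue measure becomes a constant multiple of $(1-|u|_1/n)^{n-k}\ud u\ud y$. The set obtained by fixing the piece and $y$ is called a \emph{fibre}.

\emph{One fibre.} Define
\begin{align*}
w(u)&=(1-|u|_1/n)^{n-k}e^{-(|x|^2-|y|^2)/2},& p(u)&=\Pi(x)/\Pi(y),\\
b_j&=\frac{n-k+y\cdot(q_j-y)}n,& a_j&=\frac{\nabla f(y)\cdot(q_j-y)}n .
\end{align*}
Since $|q_j-y|_\infty\le\frac1{16}$, the numbers $b_j$, $b_j-a_j$ and $b_j-2a_j$ lie in $[\frac12,2]$ for large $n$. Concavity of $\log w$ and $\log p$ gives $w\le e^{-b\cdot u}$ and $p\le e^{a\cdot u}$ on $\Delta$. On $[0,k]^k$ we have $|u|_1\le\sqrt n$ and $|x-y|\le1$, so Taylor's formula gives $w\ge ce^{-b\cdot u}$ and $p\ge ce^{a\cdot u}$ there.

On the fibre, $Y=v_0+\sum_{j\ge1}v_ju_j$. With $V=\sum_{j\ge0}|v_j|$, we obtain
\[
\int_\Delta|Y|pw\le\frac{CV}{\prod_j(b_j-a_j)},\qquad
\int_\Delta Y^2w\ge\frac{cV^2}{k\prod_jb_j},\qquad
\int_\Delta p^2w\ge\frac c{\prod_j(b_j-2a_j)} .
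\]
The first bound follows by integrating over the whole orthant. For the other two, restrict to $[0,k]^k$, which retains at least a fraction $(1-e^{-k/2})^k\ge\frac12$ of each exponential integral. For the second bound, also note that the truncated exponential variables are independent, with means at most $2$ and variances at least $c$. The identity $\E Y^2=(\E Y)^2+\sum_jv_j^2\operatorname{Var}u_j$ then gives $V^2\le Ck\,\E Y^2$.

Since $b_j(b_j-2a_j)=(b_j-a_j)^2-a_j^2$ and $b_j-a_j\le2$, the three bounds imply
\begin{equation}\label{eq:fibre}
\int_\Delta|Y|pw\le C\sqrt k\,e^{-\sum_ja_j^2/8}
\Big(\int_\Delta Y^2w\Big)^{1/2}\Big(\int_\Delta p^2w\Big)^{1/2}.
\end{equation}
Strong concavity of $f$ and \eqref{eq:apex} give $a_j\ge|q_j-y|^2/(4n)$. Call the fibre \emph{good} if $|q_j-y|\ge\delta\sqrt n$ for all $j$. As $k\delta^4\sim n^{1/8}$, on a good fibre the prefactor in \eqref{eq:fibre} is at most $C\sqrt k\,e^{-k\delta^4/128}\le\frac12e^{-n^{1/9}}$. By the Cauchy--Schwarz inequality over fibres, the good fibres contribute at most half of the asserted bound.

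\emph{The other fibres.} Let $\mathcal B$ be their union. Under the density proportional to $(1-|u|_1/n)^{n-k}$, each $u_j$ has mean $n/(n+1)$. By Markov's inequality, at least half of the volume of $\mathcal B$ has $|u|_1\le2k$. At such points $|x-y|\le2k/\sqrt n\le\delta\sqrt n$, so $x$ is within $2\delta\sqrt n$ of an apex. A ball of radius $r\sqrt n$ has volume at most $(5r)^n$, whence
\[
\operatorname{vol}\mathcal B\le2k\,2^Um^k(10\delta)^n\le C^nn^{n/100-n/32}.
\]
The cube has volume $16^{-n}$, and the density of $\Pi^2\gamma$ varies on it by a factor of at most $C^n$. Thus $\int_{\mathcal B}\Pi^2\ud\gamma\le e^{-n}\int_Q\Pi^2\ud\gamma$ for large $n$. The Cauchy--Schwarz inequality on $\mathcal B$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:head}(b)]
Let $\Pi(z)=z_1\cdots z_P$, $p_0=\mu_1([1,\frac{17}{16}])$ and $A(z)=\{i:z_i\in[1,\frac{17}{16}]\}$. Under $\Pi^2\gamma$, Hoeffding's inequality gives the event $|A|<p_0P/2$ probability at most $e^{-p_0^2P/2}$. This event contributes at most $e^{-p_0^2P/4}\|Y\|_{L^2(\gamma)}$ to the integral.

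On its complement, fix the set $A$ and the coordinates outside $A$. With $c_0=p_0/400$ and $P$ large, Lemma~\ref{lem:cube} applies in the remaining $n=|A|\ge p_0P/2$ coordinates. Integrate over the fixed coordinates and sum over $A$, using Cauchy--Schwarz and $\|\Pi\|_{L^2(\gamma)}=1$. The contribution is at most $e^{-(p_0P/2)^{1/9}}\|Y\|_{L^2(\gamma)}$. For large $P$, the two factors add up to less than $e^{-P^{1/10}}$.
\end{proof}

\subsection{Step 2 -- A hard process and the number of samples}
Put
\[
N=\lfloor(4\eps)^{-2/(2S-1)}\rfloor,\qquad P=\lfloor(4\eps)^{-2/s}\rfloor-1,\qquad\beta=4\eps/\sqrt N,
\]
so that $NP\asymp\eps^{-\kappa}$. Choose $N$ disjoint dyadic intervals $I_\nu\subseteq[T/2,T)$ and $NP$ disjoint dyadic intervals $J_{\nu,i}\subseteq[0,T/2)$. Define
\[
Z_{\nu,i}=Z^1(\psi_{J_{\nu,i}}),\qquad\Pi_\nu=\prod_{i=1}^PZ_{\nu,i},\qquad X^\eps=\beta\sum_{\nu=1}^N\psi_{I_\nu}\Pi_\nu .
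\]
If $d>1$, place this process in the first component and consider only that component below. We have $\beta\le N^{-S}$ and $(1+P)^sN\beta^2\le1$, so $X^\eps\in\mathcal K$.

Suppose that $\|\widehat X-X^\eps\|\le\eps$, and set $F_\nu=\beta^{-1}\int\psi_{I_\nu}\widehat X_t\ud t$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_\nu\|F_\nu-\Pi_\nu\|_2^2\le N/16 .
\end{equation}
Subtracting $\sum_{\nu,i}Z_{\nu,i}\int_0^t\psi_{J_{\nu,i}}$ from the first component of $W$ leaves a process $W'$ that is independent of all the $Z_{\nu,i}$. Let $\mathcal R_{\nu,i}$ change the sign of $Z_{\nu,i}$ while fixing $W'$ and the other coordinates. This map preserves Wiener measure, changes the sign of $\Pi_\nu$, and leaves $W_t$ unchanged for $t\notin J_{\nu,i}$.

Now let $\widehat X$ use $M$ samples. If some $J_{\nu,i}$ contains no sampling time, then $F_\nu$ is invariant under $\mathcal R_{\nu,i}$. It is then orthogonal to $\Pi_\nu$, so $\|F_\nu-\Pi_\nu\|_2\ge1$. By \eqref{eq:bessel}, this happens for at most $N/16$ indices $\nu$. Hence $M\ge\frac{15}{16}NP$, which proves the lower bound in (i). The one in (ii) follows, because each sample used by a masked MLP requires a non-zero weight.

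\subsection{Step 3 -- Eliminating the large heads}
Let $\widehat X$ be a NeuralChaos model of size $\zeta NP$. We have $\zeta>0$, since $\|X^\eps\|=4\eps$. Write
\[
F_\nu=\sum_mG_{\nu m}Y_m,\qquad G_{\nu m}=\beta^{-1}\int\psi_{I_\nu}\widehat g_m\ud t .
\]
By Bessel's inequality, the $m$th column of $G$ has Euclidean norm at most $\|\widehat g_m\|_2/\beta$.

Call a head \emph{large} if its size exceeds $16\zeta P$, and \emph{small} otherwise. There are at most $N/16$ large heads. Let $\Gamma$ be the orthogonal projection of $\R^N$ onto the orthogonal complement of their columns. Put $F'=\Gamma F$, where $F=(F_\nu)$, and let $\boldsymbol\Pi=(\Pi_\nu)$. Then
\begin{equation}\label{eq:small}
F'_\nu=\sum_{m\text{ small}}(\Gamma G)_{\nu m}Y_m,\qquad|(\Gamma G)_{\nu m}|\le\|\widehat g_m\|_2/\beta .
\end{equation}
The $\Pi_\nu$ are orthonormal, so \eqref{eq:bessel} gives
\[
\E|F'-\boldsymbol\Pi|^2=\E|\Gamma(F-\boldsymbol\Pi)|^2+\operatorname{rank}(\mathrm{Id}-\Gamma)\le N/8 .
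\]
Consequently the set $\mathcal V=\{\nu:\|F'_\nu-\Pi_\nu\|_2\le\frac12\}$ has at least $N/2$ elements.

Fix $\nu$, and condition on $W'$ and on all $Z_{\nu',i}$ with $\nu'\ne\nu$. The samples become affine functions of $(Z_{\nu,i})_{i\le P}$. A small head becomes a ReLU network in these variables with at most $16\zeta P$ neurons, since neurons without a non-zero incoming weight are constant and can be removed. Proposition~\ref{prop:head}(b) can be applied conditionally, and Jensen's inequality then gives the same bound unconditionally.

\subsection{Step 4 -- The logarithmic factors}
\emph{Stable models.} Suppose that $16\zeta\le c_0\log P$. For $\nu\in\mathcal V$, Proposition~\ref{prop:head}(b) and \eqref{eq:small} yield
\[
\tfrac12\le\E[F'_\nu\Pi_\nu]\le\beta^{-1}e^{-P^{1/10}}\mass(\widehat X).
\]
Here $P^{1/10}\asymp\eps^{-1/(5s)}$ and $\beta^{-1}$ is polynomial in $1/\eps$. For small $\eps$ this contradicts stability. So $\zeta\gtrsim\log(1/\eps)$, which proves (iii).

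\emph{Arbitrary models.} Say that head $m$ \emph{reads} $J_{\nu,i}$ if $A^{(k)}_{mj}\ne0$ for some $k$ and some $j$ with $t_{j-1}\in J_{\nu,i}$. The number of such incidences is at most $\zeta NP$. Among the at least $NP/2$ intervals $J_{\nu,i}$ with $\nu\in\mathcal V$, one is therefore read by at most $2\zeta$ heads. For this interval put
\[
F''=\tfrac12(F'_\nu-F'_\nu\circ\mathcal R_{\nu,i}).
\]
Every head that does not read it cancels. Conditionally, $F''$ is thus a ReLU network with at most $2\cdot2\zeta\cdot16\zeta P=64\zeta^2P$ neurons. On the other hand, $\|F''-\Pi_\nu\|_2\le\frac12$, so $\E[F''\Pi_\nu]\ge\frac12$ and $\|F''\|_2\le\frac32$. Proposition~\ref{prop:head}(b) forces $64\zeta^2>c_0\log P$, which proves (iv). \qed

\begin{remark}[A single hard process]\label{rem:single}
Take $\eps_j=2^{-j}$ for all large $j$, and choose the intervals $I_\nu$ for different $j$ at different dyadic levels. The corresponding numbers $N_j$ grow geometrically, so $X=c'\sum_jj^{-1}X^{\eps_j}$ belongs to $\mathcal K$ for a small constant $c'=c'(S)>0$. Step 2 uses only the coefficients along the $\psi_{I_\nu}$. It therefore shows that approximating this fixed $X$ within $c'\eps_j/j$ requires $\gtrsim\eps_j^{-\kappa}$ samples. No exponent smaller than $\kappa$ is valid for $X$.
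\end{remark}

\end{document}
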